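\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\loss}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}

\title{Simplifying and sharpening the gradient bound for mixed precision training via the weight norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed precision training keeps accurate weights but evaluates gradients at a float16 copy of them. Hayford, Goldman-Wetzler, Wang, and Lu stated that, for a convex loss with an $L$-Lipschitz gradient, this method reaches weights $\theta$ at which the gradient norm is below $(2+\sqrt6)\,2^{-11}L\norm{\theta}$. However, the statement needs an exception when the origin minimizes the loss. We prove it for every loss for which it is true, with one chain of inequalities and no auxiliary result. As long as the bound fails, each step lowers the loss by at least a fixed multiple of $\norm{\theta}^2$, so a run that never meets the bound must converge to the origin. The proof uses no convexity, convergence rate, or induction. It also replaces $2+\sqrt6$ by any constant greater than $1$, which is optimal in this model of rounding.
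\end{abstract}

\section{Introduction}\label{sec:introduction}

Mixed precision~\cite{micikevicius} lowers the cost of training a neural network by running the forward and backward passes in float16 while accumulating the updates in float32. Hayford et al.~\cite{hayford} applied it to physics-informed neural networks~\cite{raissi} and deep operator networks~\cite{deeponet}. Their main theoretical result~\cite[Theorem~1]{hayford} says that gradient descent with rounded weights eventually makes the gradient as small as the worst-case effect of the rounding, up to a factor of $2+\sqrt6$.

Related iterations have been analyzed for pruned weights~\cite{lin} and compressed iterates~\cite{khaled}. In particular, Lin et al.~\cite[Theorem~4.2]{lin} obtained an error term of the same order for a stochastic version of the same update, assuming bounded gradients and a learning rate tuned to the length of the run. There is also a general theory of gradient descent with relative errors in the gradient~\cite{polyak,ajalloeian,khanh,berahas}. Its standard one-step estimate, as in~\cite[Lemma~2]{ajalloeian} and~\cite[Lemma~3.9]{berahas}, is the closest precedent for our calculation.

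The only proof of the mixed precision theorem known to us is the original one, which goes through an $O(1/t)$ rate for the loss. We give a much shorter proof by comparing the decrease of the loss directly with the norm of the \emph{weights}. This removes the convergence analysis of Ref.~\cite{hayford}, as well as the reduction needed to apply the general theory. It also identifies the one way in which the original statement can fail, and it yields the optimal constant.

In Sec.~\ref{sec:model}, we recall the model and the original statement. In Sec.~\ref{sec:failure}, we explain why the origin has to be excepted. We state the theorem and its corollary, show that the constant is optimal, and compare proofs in Sec.~\ref{sec:analysis}, before concluding in Sec.~\ref{sec:conclusions}. The two appendices contain the proofs.

\section{Gradient descent with mixed precision}\label{sec:model}

We use the model of Ref.~\cite[Sec.~6.1]{hayford}. Let $\loss:\mathbb R^n\to\mathbb R$ be a differentiable loss, $\eta>0$ the learning rate, and $u=2^{-11}$ the unit roundoff of float16. A \emph{run} is any sequence $\theta_0,\theta_1,\ldots$ in $\mathbb R^n$ satisfying
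\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\eta\nabla\loss(\theta_t+\delta_t),
\qquad \norm{\delta_t}\le u\norm{\theta_t},
\end{equation}
where the norm is Euclidean. The starting point and the rounding errors $\delta_t$ are otherwise arbitrary.

Theorem~1 of Ref.~\cite{hayford} assumes that $\loss$ is convex, has a minimizer, and has an $L$-Lipschitz gradient with $L\le1/\eta$. It asserts that the run contains an iterate with
\begin{equation}\label{eq:original}
\norm{\nabla\loss(\theta_t)}<(2+\sqrt6)\,uL\norm{\theta_t}.
\end{equation}

\section{Failure of the gradient bound at the origin}\label{sec:failure}

The loss $\loss(\theta)=\frac12\norm{\theta}^2$ satisfies these assumptions with $L=1$ and $\eta=1/2$. For this loss, Eq.~\eqref{eq:original} reads $\norm{\theta_t}<(2+\sqrt6)\,2^{-11}\norm{\theta_t}$, which no vector satisfies. Allowing equality does not help, because the run $\theta_t=2^{-t}\theta_0$, with $\theta_0\ne0$ and $\delta_t=0$, never arrives at zero.

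More generally, whenever $\nabla\loss(0)=0$, the constant sequence $\theta_t=0$ is a run that never satisfies Eq.~\eqref{eq:original}. The original statement can therefore hold for all runs of a given loss only if
\begin{equation}\label{eq:nondegenerate}
\nabla\loss(0)\ne0 .
\end{equation}
For a convex loss, this says that the origin is not a minimizer. The original argument misses this case in its last step: it concludes that the left side of Eq.~\eqref{eq:original} tends to zero, but the right side may tend to zero too.

\section{Analysis of accuracy via the weight norm}\label{sec:analysis}

In this section, we show that the necessary condition~\eqref{eq:nondegenerate} is also sufficient, and we describe the runs that miss the bound when it does not hold.

\subsection{Bounds on the gradient and value of the loss}

We need only two assumptions:
\begin{enumerate}
\item $\loss$ is bounded below.
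\item $\nabla\loss$ is $L$-Lipschitz, with $0<L\le1/\eta$.
\end{enumerate}
Requiring $L>0$ loses nothing, since Eq.~\eqref{eq:original} is impossible for $L=0$.

\begin{theorem}\label{thm:main}
Let $c>1$. If $\nabla\loss(0)\ne0$, then every run contains an iterate with
\begin{equation}\label{eq:bound}
\norm{\nabla\loss(\theta_t)}<c\,uL\norm{\theta_t}.
\end{equation}
If $\nabla\loss(0)=0$, then every run contains such an iterate or converges to the origin.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

The choice $c=2+\sqrt6$ gives Eq.~\eqref{eq:original}, with its strict inequality and for the whole range of learning rates $\eta\le1/L$. For a convex loss, any run that misses the bound converges to an exact minimizer. The strongly convex consequence~\cite[Corollary~1.1]{hayford} improves in the same way.

\begin{corollary}\label{cor:strong}
Suppose in addition that $\loss$ is convex with a minimizer $\theta^*\ne0$, and that there is $\mu>0$ with $\norm{\nabla\loss(x)-\nabla\loss(y)}\ge\mu\norm{x-y}$ for all $x,y$. For each $c>1$, every run contains an iterate with
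\[
\norm{\theta_t-\theta^*}<cu\,\frac{L}{\mu}\norm{\theta_t}
\qquad\text{and}\qquad
\loss(\theta_t)-\loss(\theta^*)<c^2u^2\,\frac{L^2}{\mu}\norm{\theta_t}^2 .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:corollary}.
\end{proof}

At $c=2+\sqrt6$, the first bound is that of Ref.~\cite{hayford}, and the second has $c^2=10+4\sqrt6$ in place of $15+6\sqrt6$.

\subsection{Optimality of the constant}

Theorem~\ref{thm:main} is false for $c=1$. In one dimension, take $\loss(\theta)=\frac12(\theta-1)^2$, which has $L=1$ and $\loss'(0)\ne0$. Let $0<\eta\le1$, $\theta_0=2$, and $\delta_t=-u\theta_t$. The computed gradient $h_t=(1-u)\theta_t-1$ satisfies
\[
h_0=1-2u>0,\qquad h_{t+1}=\bigl(1-\eta(1-u)\bigr)h_t,
\]
so it stays positive. Hence $\theta_t>0$ and $\loss'(\theta_t)=u\theta_t+h_t>uL|\theta_t|$ for every $t$.

\subsection{Comparison with earlier arguments}

\paragraph{The original proof.}
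The argument in Ref.~\cite[Appendix~B]{hayford} estimates an inner product and a squared norm separately, inserts both into a cited quadratic upper bound for the loss, and solves a quadratic inequality, which produces $2+\sqrt6$. It then uses convexity to derive a nonlinear recursion for the excess loss, proves an $O(1/t)$ rate by induction, and passes from the loss back to the gradient. We keep its opening idea, which is to suppose that the bound never holds and show that the loss decreases. Everything after that is replaced by Eq.~\eqref{eq:chain} and a limit.

This also avoids two gaps in that argument. A term $L\eta\norm{\nabla\loss(\theta)}\norm{\delta\theta}$ is dropped in the calculation following its Eq.~(B.3), and its Eq.~(B.6) uses $\norm{\theta_t-\theta^*}\le\norm{\theta_1-\theta^*}$ without proof.

\paragraph{The theory of relative gradient errors.}
The shortest alternative that we can assemble from the literature has three stages. First, turn the failure of Eq.~\eqref{eq:bound} into a bound on the relative error of the gradient. Second, prove or cite that gradients tend to zero under such errors, as in~\cite[Sec.~4]{ajalloeian} or, for $\eta=1/L$ and $c>3$, in~\cite[Theorem~3.2]{khanh}. Third, use the failure of Eq.~\eqref{eq:bound} again to pass from the gradients to the weights and the origin.

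Our proof shares its one-step calculation with the second stage, and we claim no novelty for that calculation. The integration in Eq.~\eqref{eq:chain} is the one in the textbook descent lemma~\cite[Lemma~1.2.3]{nesterov}, and completing the square is the usual treatment of a biased gradient~\cite{ajalloeian,berahas}. The difference lies in the last inequality, where both squares are compared with $\norm{\theta_t}^2$. As a result, the weights converge at once, with no conversion to relative errors, no convergence statement for gradients, and no conversion back. This is a smaller saving than the one over the original proof.

\section{Conclusions}\label{sec:conclusions}

The gradient bound for mixed precision follows from a single observation: until the bound is met, the loss falls at least in proportion to the squared norm of the weights. The bound is reached by all runs exactly when the origin is not a stationary point. Convexity plays no role, and the admissible constants are exactly those greater than $1$.

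The limitations of the model remain. Eq.~\eqref{eq:update} describes relative rounding of the weights, and it leaves out underflow, overflow, and rounding inside the forward and backward passes. Our optimality example uses errors that this model permits, and we do not claim that rounding to the nearest float16 number produces them.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
Suppose that no iterate satisfies Eq.~\eqref{eq:bound}. We show that $\theta_t\to0$ and $\nabla\loss(0)=0$, which proves both assertions.

Fix $t$, and put $g=\nabla\loss(\theta_t)$ and $h=\nabla\loss(\theta_t+\delta_t)$. Then $\norm{g}\ge cuL\norm{\theta_t}$. By Lipschitz continuity, $\norm{g-h}\le uL\norm{\theta_t}$, and $\nabla\loss(\theta_t-sh)$ lies within $Ls\norm{h}$ of $g$ for $s\ge0$. Since $\int_0^\eta Ls\,ds\le\eta/2$,
\begin{equation}\label{eq:chain}
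\begin{aligned}
\loss(\theta_t)-\loss(\theta_{t+1})
&=\int_0^\eta\nabla\loss(\theta_t-sh)^Th\,ds
\;\ge\;\eta\,g^Th-\frac\eta2\norm{h}^2\\
&=\frac\eta2\bigl(\norm{g}^2-\norm{g-h}^2\bigr)
\;\ge\;\frac\eta2(c^2-1)u^2L^2\norm{\theta_t}^2 .
\end{aligned}
\end{equation}
Thus $\loss(\theta_t)$ is nonincreasing. It is bounded below, so the left side of Eq.~\eqref{eq:chain} tends to zero, and therefore $\theta_t\to0$. Then $\delta_t\to0$ as well, and letting $t\to\infty$ in Eq.~\eqref{eq:update} gives $\nabla\loss(0)=0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:strong}}\label{app:corollary}

\begin{proof}
Since $\nabla\loss(\theta^*)=0$, the hypothesis on $\mu$ and convexity give, for every $\theta$,
\[
\norm{\theta-\theta^*}\le\frac{\norm{\nabla\loss(\theta)}}{\mu},
\qquad
\loss(\theta)-\loss(\theta^*)\le\nabla\loss(\theta)^T(\theta-\theta^*)\le\frac{\norm{\nabla\loss(\theta)}^2}{\mu}.
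\]
At $\theta=0$, the first inequality shows that $\nabla\loss(0)\ne0$. Theorem~\ref{thm:main} then provides an iterate satisfying Eq.~\eqref{eq:bound}, and applying both inequalities to that iterate gives the two bounds.
\end{proof}

\end{document}
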